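\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\hG}{\widehat G}
\newcommand{\hR}{\widehat R}
\newcommand{\hK}{\widehat K}

\begin{document}

\title{Shifted Quasi-Birth and Death processes: canonical factorizations by an exchange of linear factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\varphi_s(z)$ be the Laurent matrix polynomial obtained by shifting a Quasi-Birth and Death (QBD) process. Bini, Latouche and Meini (2016) proved that, under the usual irreducibility assumptions and for suitable shift vectors, both $\varphi_s(z)$ and $\varphi_s(z^{-1})$ have explicit canonical or weak canonical factorizations. We give a shorter proof. One identity, which exchanges two linear factors, covers the right, left and double shifts, whether the process is positive recurrent, null recurrent or transient. The analysis of paths needed in the null recurrent case is replaced by a dimension count. We also correct formulas in two of the original statements.
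\end{abstract}

\noindent{\bf Keywords:} QBD processes, Shift technique, Canonical factorizations, Quadratic matrix equations

\noindent{\bf AMS Subject Classification:} 15A24, 47A68, 60J22.

\section{Introduction}

The quadratic matrix equation
\[
A_{-1}+(A_0-I)X+A_1X^2=0,
\]
with nonnegative $n\times n$ coefficients whose sum is stochastic, is central to the study of QBD processes \cite{blm:book,lr99}. Its minimal nonnegative solution $G$ appears in a factorization $\varphi(z)=(I-zR)K(I-z^{-1}G)$ of the Laurent polynomial $\varphi(z)=z^{-1}A_{-1}+A_0-I+zA_1$. Reversing the levels gives a second factorization, $\varphi(z^{-1})=(I-z\hR)\hK(I-z^{-1}\hG)$. Both are only weak canonical, because $\varphi(1)$ is singular.

The shift technique of He, Meini and Rhee \cite{hmr01}, which goes back to a theorem of Brauer \cite{brauer}, moves a root of $\det\varphi(z)$ to zero (right shift), moves a root to infinity (left shift), or does both (double shift). The resulting function $\varphi_s(z)$ inherits the first factorization at once. It does not obviously inherit the second, since the shift then acts next to the wrong factor.

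The main result of Bini, Latouche and Meini \cite[Section~4]{blm:shift} is that, for irreducible models and suitable shift vectors, $\varphi_s(z^{-1})$ does have an explicit (weak) canonical factorization. This is used in \cite{bdlm} to solve the Poisson equation. Their proof has two parts. When the QBD is not null recurrent, they expand $\varphi_s(z)^{-1}$ in a Laurent series, rescaling $z$ if necessary, and show that the constant coefficient is nonsingular. Bini and Meini \cite[Theorem~4.3]{bm} take the same route for general quadratic Laurent polynomials with two canonical factorizations. When the QBD is null recurrent, candidate solutions are substituted into the shifted equations. This part requires a certain scalar product to be nonzero, which is proved in an appendix by partitioning the phases and studying the paths of the process.

Here we start from the second factorization of $\varphi$. We split a rank-one factor off its left end and move it to the right end, where the shift cancels it (Lemma~\ref{lem:ex}). The computation is the same in all three recurrence classes. The left shift follows by transposition, and the double shift by one more application of the same lemma. The scalar product is nonzero because an injective linear map of a hyperplane into itself is onto (Lemma~\ref{lem:perron}). The only results we quote are the Perron--Frobenius theorem and the textbook facts in Theorem~\ref{thm:known}.

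We recover Theorems 10--17 of \cite{blm:shift}, numbered as in the arXiv text, under the same assumptions. Some formulas in Theorems 15 and 17 need correction, as we show at the end of the paper. The proof also gives slightly more. In the null recurrent case, a single shift may use any vector satisfying one nondegeneracy condition, for instance any positive vector. The double shift along Perron vectors no longer requires null recurrence.

Exchanging eigenvalues between adjacent linear factors is a known device in the theory of integrable systems; see Borodin \cite{borodin} and Shapiro \cite[Section~3]{shapiro}. Shapiro performs the exchange with a rank-one projector, assuming distinct eigenvalues, after checking that a scalar product of eigenvectors is nonzero. Lemma~\ref{lem:ex} is a variant in which the two roots may coincide, as they do for a null recurrent QBD. From \cite{blm:shift} we keep the easy factorization of $\varphi_s(z)$ and the duality between left and right shifts.

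Section~\ref{sec:prel} contains the algebraic lemmas and the properties of QBDs that we need. Section~\ref{sec:shift} defines the shifts and factors $\varphi_s(z)$. Section~\ref{sec:cf} factors $\varphi_s(z^{-1})$.

\section{Preliminaries}\label{sec:prel}

We write $\rho(X)$ for the spectral radius of $X$ and $e$ for the vector of ones. Eigenvalues are counted with algebraic multiplicity.

\subsection{Matrix polynomials}

Let $\psi(z)=z^{-1}B_{-1}+B_0+zB_1$ have $n\times n$ coefficients. We consider factorizations
\begin{align}
\psi(z)&=(I-zR)K(I-z^{-1}G),\label{eq:f}\\
\psi(z)&=(I-z^{-1}\hR)\hK(I-z\hG),\label{eq:fh}
\end{align}
with $K$ and $\hK$ nonsingular. The first is \emph{canonical} if $\rho(G),\rho(R)<1$, and \emph{weak canonical} if $\rho(G),\rho(R)\le1$. The second is a factorization of the same form for $\psi(z^{-1})$, and the same terms apply to it. Comparing coefficients gives
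\begin{equation}\label{eq:coef}
\begin{gathered}
B_{-1}=-KG=-\hR\hK,\qquad B_1=-RK=-\hK\hG,\\
B_0=K+RKG=\hK+\hR\hK\hG.
\end{gathered}
\end{equation}
The associated matrix equations are
\begin{align}
B_{-1}+B_0X+B_1X^2&=0,& X^2B_{-1}+XB_0+B_1&=0,\label{eq:q}\\
B_{-1}X^2+B_0X+B_1&=0,& B_{-1}+XB_0+X^2B_1&=0.\label{eq:qh}
\end{align}

The first lemma describes what follows once the factorizations are known. The relations in its second part appear in \cite[Theorem~2]{blm:shift}; we derive them directly from \eqref{eq:coef}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If \eqref{eq:f} holds and $\rho(G)\rho(R)<1$, then $G$ and $R$ are the unique solutions of minimal spectral radius of the two equations \eqref{eq:q}. The same is true of $\hG$, $\hR$ and \eqref{eq:qh}, if \eqref{eq:fh} holds and $\rho(\hG)\rho(\hR)<1$.
\item If both factorizations hold and $\rho(G)\rho(R)=\rho(G)\rho(\hG)<1$, then $W=\sum_{i\ge0}G^iK^{-1}R^i$ is nonsingular, $\hG=WRW^{-1}$ and $\hR=W^{-1}GW$.
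\end{enumerate}
\end{lemma}

\begin{proof}
For any $X$, put $Y=K(X-G)$. By \eqref{eq:coef},
\[
B_{-1}+B_0X+B_1X^2=Y-RYX.
\]
Thus $G$ is a solution. If $X$ is a solution with $\rho(X)\le\rho(G)$, then $Y=R^iYX^i\to0$, so $X=G$. The other three claims of part 1 are this one applied to $\psi(z^{-1})^T$, $\psi(z^{-1})$ and $\psi(z)^T$.

For part 2, the two expressions for $B_0$ give $K+\hK\hG G=\hK+KG\hG$. So we may set $V=K(I-G\hG)=\hK(I-\hG G)$. Then
\[
RV=\hK\hG(I-G\hG)=V\hG,\qquad \hR V=KG(I-\hG G)=VG,
\]
and $WV=\sum_{i\ge0}G^i(I-G\hG)\hG^i$ telescopes to $I$.
\end{proof}

The next lemma produces all the factorizations of Section~\ref{sec:cf}.

\begin{lemma}[Exchange]\label{lem:ex}
Assume \eqref{eq:fh}, and let $\alpha\ne0$ be a simple eigenvalue of $\hR$. Let the vectors $y,u,v$ satisfy
\[
\hR y=\alpha y,\qquad \psi(\alpha)u=0,\qquad v^Tu=1,\qquad v^T\hK^{-1}y=-1.
\]
Put $Q=uv^T$, $P=-\hK^{-1}yv^T$ and
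\[
\hR'=\hR+\alpha yv^T\hK^{-1},\qquad C=I+\alpha(P\hG-\hG Q).
\]
Then $\det C=1$ and
\begin{equation}\label{eq:ex}
\psi(z)(I-z^{-1}\alpha Q)^{-1}=(I-z^{-1}\hR')\,\hK C\,(I-zC^{-1}\hG).
\end{equation}
The matrix $C^{-1}\hG$ has the eigenvalues of $\hG$, and $\hR'$ has those of $\hR$ with $\alpha$ replaced by $0$. If $v^T\hG$ is a multiple of $v^T$, then $C^{\pm1}=I\pm(P-Q)$.
\end{lemma}

\begin{proof}
The matrices $P$ and $Q$ are rank-one projectors with $PQ=P$ and $QP=Q$. Since $\hR'y=0$, we have $\hR'\hK P=0$, and hence
\begin{equation}\label{eq:split}
(I-z^{-1}\hR)\hK=(I-z^{-1}\hR')\hK(I-z^{-1}\alpha P).
\end{equation}
The condition $\psi(\alpha)u=0$ says that $\hK(I-\alpha\hG)u$ lies in $\ker(\alpha I-\hR)$, which is spanned by $y$. Therefore
\[
0=(I-P)(I-\alpha\hG)Q=CQ-P.
\]
Comparing the coefficients of $z^{-1}$, $1$ and $z$, we obtain
\begin{equation}\label{eq:swap}
(I-z^{-1}\alpha P)(I-z\hG)=(C-z\hG)(I-z^{-1}\alpha Q).
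\end{equation}

Both rank-one factors have determinant $1-\alpha/z$. So \eqref{eq:split} gives the eigenvalues of $\hR'$, and \eqref{eq:swap} gives $\det(C-z\hG)=\det(I-z\hG)$ identically. Thus $\det C=1$ and $C^{-1}\hG$ has the eigenvalues of $\hG$. Substituting \eqref{eq:split} and then \eqref{eq:swap} into \eqref{eq:fh} proves \eqref{eq:ex}.

If $v^T\hG$ is a multiple of $v^T$, so is every row of $C-I$. Then $C-I=(C-I)Q=P-Q$, and $(P-Q)^2=0$.
\end{proof}

\subsection{Nonnegative matrices and QBDs}

Consider a QBD with phases $\mathcal S=\{1,\dots,n\}$ and repeating blocks $A_{-1},A_0,A_1\ge0$, whose sum is stochastic. Throughout we work under the hypotheses of \cite{blm:shift}.

\begin{assumption}\label{ass}
The QBD and the matrix $A_{-1}+A_0+A_1$ are irreducible. The doubly infinite QBD on $\mathbb Z\times\mathcal S$ has exactly one final class. This class has the form $\mathbb Z\times\mathcal S_*$ with $\mathcal S_*\neq\emptyset$, and it is accessible from every state.
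\end{assumption}

Let $\varphi(z)=z^{-1}A_{-1}+A_0-I+zA_1$. From now on $G,R,\hG,\hR$ are the minimal nonnegative solutions of \eqref{eq:q} and \eqref{eq:qh} for $\psi=\varphi$. Let $\xi_1,\dots,\xi_{2n}$ be the roots of $\det(z\varphi(z))$ in order of increasing modulus, with roots at infinity added if the degree is less than $2n$.

The following facts are classical; see \cite[Theorem~6.2.9]{lr99} and \cite[Theorems 4.9 and 5.20, Section~4.7]{blm:book}. The statements about $\hG$ and $\hR$ are those about $G$ and $R$ with $A_{-1}$ and $A_1$ interchanged.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item We have $Ge\le e$, $\hG e\le e$ and
\begin{equation}\label{eq:two}
\varphi(z)=(I-zR)K(I-z^{-1}G)=(I-z^{-1}\hR)\hK(I-z\hG),
\end{equation}
where $K=A_0-I+A_1G$ and $\hK=A_0-I+A_{-1}\hG$.
\item The eigenvalues of $G$ and of $\hR$ are $\xi_1,\dots,\xi_n$. Those of $R$ and of $\hG$ are $\xi_{n+1}^{-1},\dots,\xi_{2n}^{-1}$. The numbers
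\[
\alpha:=\xi_n=\rho(G)=\rho(\hR),\qquad \beta:=\xi_{n+1}^{-1}=\rho(R)=\rho(\hG)
\]
are positive. The QBD is positive recurrent, null recurrent or transient according as $\beta<\alpha=1$, $\alpha=\beta=1$ or $\alpha<\beta=1$.
\item The only zero of $\det\varphi(z)$ on the unit circle is $z=1$.
\end{enumerate}
\end{theorem}

For $X\in\{G,R,\hG,\hR\}$, let $u_X$ and $v_X^T$ be nonnegative right and left eigenvectors of $X$ for $\rho(X)$. Part 3 of the next lemma is the inequality proved in the appendix of \cite{blm:shift}.

\begin{lemma}\label{lem:perron}
\begin{enumerate}
\item $K$ and $\hK$ are nonsingular, and $\hK^{-1}\le0$.
\item The vectors $u_G,u_{\hG},v_R,v_{\hR}$ are positive, and $u_G$ spans $\ker\varphi(\alpha)$. The spectral radius of each of $G,R,\hG,\hR$ is a simple eigenvalue.
\item $v_{\hG}^T\hK^{-1}u_{\hR}<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\varphi(-1)$ is nonsingular, so are $K$ and $\hK$. The matrix $U=I+\hK$ is nonnegative and $Ue\le e$, so $-\hK^{-1}=\lim_{t\uparrow1}(I-tU)^{-1}\ge0$.

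For $t>0$ the matrix $I+\varphi(t)$ is nonnegative and irreducible. By the Perron--Frobenius theorem, a nonzero nonnegative null vector of $\varphi(t)$, left or right, is positive and spans the corresponding null space. By \eqref{eq:two}, the right eigenvectors of $G$ and the left eigenvectors of $\hR$ for $\alpha$ are null vectors of $\varphi(\alpha)$. The same holds for $\hG$, $R$, $\beta$ and $\varphi(1/\beta)$. This gives the positivity, the kernel and geometric simplicity. For each of the four matrices, one of $u_X,v_X$ is positive, so $v_X^Tu_X>0$, which excludes a Jordan chain.

For part 3, let $H=\{x:v_{\hG}^Tx=0\}$. Since $u_G>0$, we have $u_G\notin H$. So
\[
\varphi(\alpha)=(I-\alpha^{-1}\hR)\hK\,(I-\alpha\hG)
\]
is injective on $H$. The factor $I-\alpha\hG$ maps $H$ into $H$ injectively, hence onto $H$. It follows that $(I-\alpha^{-1}\hR)\hK$ is injective on $H$. This matrix annihilates the nonzero vector $\hK^{-1}u_{\hR}$, which therefore is not in $H$. The sign follows from part 1.
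\end{proof}

\section{The three shifts}\label{sec:shift}

Let $Q=u_Gv^T$ and $S=wv_R^T$, where $v^Tu_G=v_R^Tw=1$. The right, left and double shifts of $\varphi$ are
\begin{gather*}
\varphi_r(z)=\varphi(z)(I-z^{-1}\alpha Q)^{-1},\qquad
\varphi_\ell(z)=(I-z\beta S)^{-1}\varphi(z),\\
\varphi_d(z)=\varphi_\ell(z)(I-z^{-1}\alpha Q)^{-1}.
\end{gather*}
These are the functions of \cite{blm:shift}, since $Q$ and $S$ are projectors and therefore
\[
(I-z^{-1}\alpha Q)^{-1}=I+\frac{\xi_n}{z-\xi_n}Q,\qquad
(I-z\beta S)^{-1}=I-\frac{z}{z-\xi_{n+1}}S.
\]
The following statement collects Theorems 10, 13 and 16 of \cite{blm:shift}, with essentially their proof.

\begin{theorem}\label{thm:fwd}
For $s\in\{r,\ell,d\}$, and for all $v,w$ as above,
\begin{equation}\label{eq:fwd}
\varphi_s(z)=(I-zR_s)K(I-z^{-1}G_s),
\end{equation}
where $G_r=G_d=G-\alpha Q$, $G_\ell=G$, $R_\ell=R_d=R-\beta S$ and $R_r=R$. The eigenvalues of $G_r$ are those of $G$ with $\alpha$ replaced by $0$. The eigenvalues of $R_\ell$ are those of $R$ with $\beta$ replaced by $0$.

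The factorization is canonical for $s=d$, for $s=r$ if the QBD is positive recurrent, and for $s=\ell$ if it is transient. Otherwise it is weak canonical. In every case $\rho(G_s)\rho(R_s)<1$, and $G_s,R_s$ are the unique solutions of minimal spectral radius of \eqref{eq:q} for $\psi=\varphi_s$.
\end{theorem}

\begin{proof}
From $G_rQ=0$ and $SR_\ell=0$ we get
\[
I-z^{-1}G=(I-z^{-1}G_r)(I-z^{-1}\alpha Q),\qquad I-zR=(I-z\beta S)(I-zR_\ell).
\]
These identities give \eqref{eq:fwd} and, on taking determinants, the eigenvalues. The only possible eigenvalue of $G$ or $R$ on the unit circle is $1$, and it is simple. Hence $\rho(G_r)<1$ and $\rho(R_\ell)<1$. The rest follows from Theorem~\ref{thm:known} and Lemma~\ref{lem:basic}.
\end{proof}

In particular $\varphi_s$ is a Laurent polynomial, which we write as $\varphi_s(z)=z^{-1}A^s_{-1}+A^s_0-I+zA^s_1$.

\section{Canonical factorizations of $\varphi_s(z^{-1})$}\label{sec:cf}

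We say that a factorization
\begin{equation}\label{eq:rev}
\varphi_s(z^{-1})=(I-z\hR_s)\hK_s(I-z^{-1}\hG_s)
\end{equation}
is \emph{matching} if $\hK_s$ is nonsingular, $\hR_s$ has the eigenvalues of $G_s$, and $\hG_s$ has those of $R_s$. Such a factorization automatically has the further properties asserted in \cite{blm:shift}.

\begin{theorem}\label{thm:match}
Suppose that \eqref{eq:rev} is matching.
\begin{enumerate}
\item It is canonical when \eqref{eq:fwd} is, and weak canonical otherwise.
\item $\hG_s$ and $\hR_s$ are the unique solutions of minimal spectral radius of \eqref{eq:qh} for $\psi=\varphi_s$, and
\[
\hK_s=A_0^s-I+A_{-1}^s\hG_s=A_0^s-I+\hR_sA_1^s.
\]
\item The matrix $W_s=\sum_{i\ge0}G_s^iK^{-1}R_s^i$ is nonsingular, and
\[
\hG_s=W_sR_sW_s^{-1},\qquad \hR_s=W_s^{-1}G_sW_s.
\]
If the QBD is not null recurrent and $W=\sum_{i\ge0}G^iK^{-1}R^i$, then $W_r=W-\alpha QWR$ and $W_\ell=W-\beta GWS$.
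\end{enumerate}
\end{theorem}

\begin{proof}
Since $\rho(G_s)\rho(R_s)<1$, everything but the last sentence follows from the definition, \eqref{eq:coef} and Lemma~\ref{lem:basic}. If $\alpha\beta<1$, then $W$ converges and $W=K^{-1}+GWR$. For $i\ge1$ we have $G_r^i=G_rG^{i-1}$ and $R_\ell^i=R^{i-1}R_\ell$, because $G_rQ=SR_\ell=0$. Hence $W_r=K^{-1}+G_rWR$ and $W_\ell=K^{-1}+GWR_\ell$, which are the stated formulas.
\end{proof}

It remains to construct a matching factorization for each shift. Theorems \ref{thm:r}, \ref{thm:l} and \ref{thm:d} hold in all three recurrence classes.

\subsection{Right shift}

Call $v$ \emph{admissible} if $v^Tu_G=1$ and $v^T\hK^{-1}u_{\hR}\ne0$.

\begin{theorem}\label{thm:r}
Let $v$ be admissible, and rescale $u_{\hR}$ by a nonzero factor so that $v^T\hK^{-1}u_{\hR}=-1$. Then $\varphi_r(z^{-1})$ has a matching factorization with
\[
\hR_r=\hR+\alpha u_{\hR}v^T\hK^{-1},\qquad \hK_r=\hK C,\qquad \hG_r=C^{-1}\hG,
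\]
where $C=I-\alpha(\hK^{-1}u_{\hR}v^T\hG+\hG Q)$. Moreover:
\begin{enumerate}
\item Every positive vector is admissible after scaling, and so is $v_{\hG}$. For $v=v_{\hG}$,
\[
\hK_r=\hK-(u_{\hR}+\hK u_G)v_{\hG}^T,\qquad
\hG_r=\hG+\beta(u_G+\hK^{-1}u_{\hR})v_{\hG}^T.
\]
\item If the QBD is not null recurrent, a vector $v$ with $v^Tu_G=1$ is admissible if and only if $\alpha v^T\hG u_G\ne1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:ex} to $\psi=\varphi$ with $y=u_{\hR}$ and $u=u_G$. The admissibility claims in part 1 follow from Lemma~\ref{lem:perron}. For $v=v_{\hG}$, Lemma~\ref{lem:ex} gives $C^{\pm1}=I\mp(u_G+\hK^{-1}u_{\hR})v_{\hG}^T$, and hence the two formulas.

For part 2, the relation $\varphi(\alpha)u_G=0$ gives $(I-\alpha\hG)u_G=c\,\hK^{-1}u_{\hR}$ for some scalar $c$. Here $c\neq0$, because $\rho(\alpha\hG)=\alpha\beta<1$. Thus $1-\alpha v^T\hG u_G=c\,v^T\hK^{-1}u_{\hR}$.
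\end{proof}

Together with Theorem~\ref{thm:match}, part 1 with $\alpha=\beta=1$ gives Theorem 11 of \cite{blm:shift}, and part 2 gives their Theorem 12.

\subsection{Left shift}

Call $w$ \emph{admissible} if $v_R^Tw=1$ and $v_{\hG}^T\hK^{-1}w\ne0$.

\begin{theorem}\label{thm:l}
Let $w$ be admissible, and rescale $v_{\hG}$ by a nonzero factor so that $v_{\hG}^T\hK^{-1}w=-1$. Then $\varphi_\ell(z^{-1})$ has a matching factorization with
\[
\hR_\ell=\hR D^{-1},\qquad \hK_\ell=D\hK,\qquad \hG_\ell=\hG+\beta\hK^{-1}wv_{\hG}^T,
\]
where $D=I-\beta(\hR wv_{\hG}^T\hK^{-1}+S\hR)$. Moreover:
\begin{enumerate}
\item Every positive vector is admissible after scaling, and so is $u_{\hR}$. For $w=u_{\hR}$ we have $D^{\pm1}=I\mp u_{\hR}(v_R^T+v_{\hG}^T\hK^{-1})$, so that
\[
\hK_\ell=\hK-u_{\hR}(v_{\hG}^T+v_R^T\hK),\qquad
\hR_\ell=\hR+\alpha u_{\hR}(v_R^T+v_{\hG}^T\hK^{-1}).
\]
\item If the QBD is not null recurrent, a vector $w$ with $v_R^Tw=1$ is admissible if and only if $\beta v_R^T\hR w\ne1$.
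\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:ex} to
\[
\psi(z)=\varphi(z^{-1})^T=(I-z^{-1}\hG^T)\hK^T(I-z\hR^T),
\]
with $(\beta,v_{\hG},v_R,w)$ in place of $(\alpha,y,u,v)$. The left side of \eqref{eq:ex} is then $\varphi_\ell(z^{-1})^T$, and $C=D^T$. Transposing gives the factorization. Part 1 follows from Lemma~\ref{lem:perron} and the last claim of Lemma~\ref{lem:ex}. For part 2, the relation $v_R^T\varphi(1/\beta)=0$ gives $v_R^T(I-\beta\hR)=c\,v_{\hG}^T\hK^{-1}$, with $c\ne0$ as before. Multiply by $w$.
\end{proof}

In the same way, this gives Theorems 14 and 15 of \cite{blm:shift}, the latter in corrected form.

\subsection{Double shift}

By Lemma~\ref{lem:perron}, we may scale $v_{\hG}$, $u_{\hR}$ and $v_R$, in this order, so that
\begin{equation}\label{eq:norm}
v_{\hG}^Tu_G=1,\qquad v_{\hG}^T\hK^{-1}u_{\hR}=-1,\qquad v_R^Tu_{\hR}=1.
\end{equation}

\begin{theorem}\label{thm:d}
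Assume \eqref{eq:norm}, and take $Q=u_Gv_{\hG}^T$ and $S=u_{\hR}v_R^T$. Then $\varphi_d(z^{-1})$ has a matching, hence canonical, factorization with
\begin{gather*}
\hR_d=\hR+\alpha u_{\hR}v_{\hG}^T\hK^{-1},\qquad
\hG_d=\hG+\beta\hK^{-1}u_{\hR}v_{\hG}^T,\\
\hK_d=(I-S)\hK(I-Q)-u_{\hR}v_{\hG}^T.
\end{gather*}
\end{theorem}

\begin{proof}
Take the factorization of $\varphi_\ell$ from part 1 of Theorem~\ref{thm:l}. By \eqref{eq:norm}, $Du_{\hR}=u_{\hR}$. Therefore
\[
\hR_\ell u_{\hR}=\alpha u_{\hR},\qquad \hK_\ell^{-1}u_{\hR}=\hK^{-1}u_{\hR}.
\]
The eigenvalue $\alpha$ of $\hR_\ell$ is simple, since $\hR_\ell$ has the eigenvalues of $G$. Also $\varphi_\ell(\alpha)u_G=0$ by \eqref{eq:fwd}, and $v_{\hG}^T\hG_\ell=0$ by \eqref{eq:norm}.

So Lemma~\ref{lem:ex} applies to $\psi=\varphi_\ell$ with $(y,u,v)=(u_{\hR},u_G,v_{\hG})$. It gives a matching factorization for $\varphi_d$, with $C^{\pm1}=I\pm(P-Q)$ and
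\begin{align*}
\hG_d&=C^{-1}\hG_\ell=\hG_\ell,\\
\hR_d&=\hR_\ell+\alpha u_{\hR}v_{\hG}^T\hK_\ell^{-1}=\hR_rD^{-1}=\hR_r,\\
\hK_d&=\hK_\ell C=\hK_\ell(I-Q)-u_{\hR}v_{\hG}^T.
\end{align*}
Here $\hR_r$ is the matrix of Theorem~\ref{thm:r} for $v=v_{\hG}$, and we used $v_{\hG}^T\hG_\ell=0$ and $\hR_ru_{\hR}=0$. Finally, substitute $\hK_\ell=(I-S)\hK-u_{\hR}v_{\hG}^T$ and use $v_{\hG}^T(I-Q)=0$.
\end{proof}

For $\alpha=\beta=1$ this is Theorem 17 of \cite{blm:shift}, except that the middle factor is printed there as $\hK-u_{\hR}v_{\hG}^T$. The factors $I-S$ and $I-Q$ cannot be omitted. Indeed, for $n=1$ and $A_{-1}=A_1=a>0$, we have $\hK=-a$, $u_{\hR}v_{\hG}=a$ and $\varphi_d\equiv-a$, whereas the printed formula gives $-2a$.

The other correction concerns Theorem 15 of \cite{blm:shift}. Compared with Theorem~\ref{thm:match}, it has $W_\ell$ and $W_\ell^{-1}$ interchanged, and $\hR_\ell A_1$ in place of $\hR_\ell A_1^\ell$. To see that this matters, take
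\[
A_{-1}=\begin{bmatrix}0&\frac13\\0&0\end{bmatrix},\quad
A_0=\begin{bmatrix}0&\frac23\\ \frac13&0\end{bmatrix},\quad
A_1=\begin{bmatrix}0&0\\ \frac23&0\end{bmatrix},\quad
v_R=e,\quad w=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Then $w$ is admissible, $\beta=1$, $R=S$ and
\[
G=\begin{bmatrix}0&\frac12\\0&\frac14\end{bmatrix},\qquad
W_\ell=K^{-1}=-\frac34\begin{bmatrix}2&2\\1&3\end{bmatrix}.
\]
The second row of $\hR_\ell=KGK^{-1}$ vanishes, while that of $K^{-1}GK$ does not. Moreover $A_1^\ell=0$, while $\hR_\ell A_1\ne0$.

\end{document}
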